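# The Limits of Partial Correlation Screening with Strong Error Control at a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial correlation screening seeks the edges of a graphical model when the sample size $n$ is fixed and the number of features $p$ diverges. Existing methods, including the recent PARSEC, are calibrated under independence of all features. This paper asks how close to one a partial correlation $\rho$ must be to be discovered when errors are also controlled in the presence of other edges. For graphs of maximum degree $s$, with $n\ge s+2$ and $k=o(p)$ false discoveries tolerated, the answer is governed by
$$\Lambda=\frac{p^{\nu_s}(1-\rho^2)^{(n-1-s)/2}}{k+1},\qquad \nu_1=2,\quad \nu_2=3,\quad \nu_s=2s\ \ (s\ge3).$$
If $\Lambda\to0$, an explicit rule finds the edge with probability tending to one. If $\Lambda\to\infty$, or if $n\le s+1$, no rule has asymptotic worst-case power above its level. For $s\ge3$, the minimax probability of missing the edge has exact order $\min(1,\Lambda)$. We also find the boundary for block-sparse covariance matrices. The upper bounds hold in finite samples and need no assumption on the condition number or on the strength of the other edges.

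## 1 Introduction

Many studies record far more features than they can ever collect samples. A partial correlation graph built from such data is read edge by edge: a reported pair is taken to be dependent given all the other features. This reading requires *strong* error control, that is, control of false edges whichever true edges are present.

Hero and Rajaratnam (2011, 2012, 2016) developed screening in the regime where $n$ is fixed and $p\to\infty$, and Wei, Rajaratnam and Hero (2023) refined the approximations for the number of discoveries. Neo, Radchenko and Rajaratnam (2025) introduced PARSEC, which has exact marginal p-values when the covariance is diagonal. In that work the screening level is set by the quantity $p^2(1-\rho^2)^{(n-2)/2}$. This theory counts the discoveries produced by chance. It does not say whether a discovery can be certified as a nonzero *partial* correlation, or how strong an edge must be for that to be possible.

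Strong control is available when $n>p$ (Drton and Perlman, 2007), and for sparse graphs when $n\to\infty$ (Neykov, Lu and Liu, 2019). Three lines of work come closest to our question. Ren, Sun, Zhang and Zhou (2015) found the minimax rate for an entry of the precision matrix, assuming a bounded spectrum and $n\gtrsim s\log p$. Misra, Vuffray and Lokhov (2020) used best subset regression to recover the graph without spectral assumptions. They need every edge to have strength at least $\kappa$, and $n\gtrsim s\kappa^{-2}\log p$. Verzelen (2012) showed that separation rates in sparse regression blow up like $\exp(Cs\log p/n)$ once $s\log p$ exceeds $n$, with $C$ unspecified. At fixed $n$, such bounds leave the power of $p$ undetermined.

In this paper we find the fixed-$n$ boundary for every maximum degree. Strong control leaves the boundary unchanged for degrees one and two. From degree three on, it costs a factor $p^{s-1}$. To our knowledge, neither the boundary nor this change at degree three has been identified before.

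Section 2 introduces the screening rules, and Section 3 states the results. Section 4 discusses computation. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Preliminaries

Let the $n\ge2$ rows of $\mathbb X$ be independent $N_p(\mu,\Sigma)$ vectors. Put $\Omega=\Sigma^{-1}$ and $\rho^{ij}=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$. The pair $\{i,j\}$ is an *edge* if $\rho^{ij}\ne0$, and $\partial i$ denotes the set of neighbors of $i$.

Let the $n\times(n-1)$ matrix $\mathbb T$ have orthonormal columns orthogonal to $\mathbf 1$. Then $\mathbb W=\mathbb T^\top\mathbb X$ has $n-1$ independent $N_p(0,\Sigma)$ rows. Its columns $W_j$ give the U-scores $U_j=W_j/|W_j|$. For a set $T$ of indices not containing $i$, write
$$D_i(T)=\operatorname{dist}\big(W_i,\ \operatorname{span}\{W_t:t\in T\}\big).$$

The PARSEC estimate is $H_{ij}=U_i^\top\tilde U_j^{-i}$, where $\tilde U_j^{-i}$ is the unit vector along $(\sum_{l\ne i}U_lU_l^\top)^{-1}U_j$. Three dependent features are enough to separate its calibration from strong control.

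**Proposition 1.** *Fix $n\ge7$. Let the PARSEC screening level $\varrho_p$ satisfy $p^2(1-\varrho_p^2)^{(n-2)/2}\to c\in(0,\infty)$. Each of the following occurs for some sequence of covariance matrices that are diagonal outside a $3\times3$ block.*

1. *$\rho^{12}=0$ and $P(|H_{12}|\ge\varrho_p)\to1$.*
2. *$|\rho^{12}|\to1$ at any prescribed speed and $P(|H_{12}|\ge\varrho_p)\to0$.*

This does not contradict the theorems of Neo et al. (2025), whose assumptions exclude such nearly singular blocks. However, a partial correlation can tend to one only if the matrix becomes nearly singular, so these matrices must be considered in any study of power at fixed $n$.

### 2.2 Best subset ratio screening

PARSEC regresses each feature on the others by minimum-norm least squares. We use best subset regression instead, and compare residuals. For a degree bound $s\le n-2$, define
$$R_{ij}=\frac{\min\{D_i(T):|T|=s\}}{\min\{D_i(T):|T|=s,\ j\notin T\}}.\tag{1}$$
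This is a sample analog of
$$\sqrt{1-(\rho^{ij})^2}=\frac{\operatorname{sd}(X_i\mid X_l,\ l\ne i)}{\operatorname{sd}(X_i\mid X_l,\ l\ne i,j)}.$$
*Best subset ratio screening* (BSR) reports $\{i,j\}$ when $R_{ij}\le\theta$. For $s=1$ it compares the nearest and second nearest neighbors, as in the ratio test of Lowe (2004).

Two variants are needed for smaller model classes. For degree two, we report $\{i,j\}$ if some $t\notin\{i,j\}$ satisfies
$$D_i(\{j,t\})\le\theta\min_{l\notin\{i,j,t\}}D_i(\{l,t\}).\tag{2}$$
For a single block of size $q$, we report $\{i,j\}$ if some $T$ satisfies
$$D_i(T\cup\{j\})\le\min\Big\{\theta_1D_i(T),\ \theta_2\min_ND_i(N)\Big\},\tag{3}$$
where $T$ and $N$ range over sets of size $q-2$ avoiding $i$ and $j$. In all three rules, either ordering of the pair may be used.

## 3 Theoretical properties

### 3.1 Preliminaries

We consider two classes of positive definite matrices.

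- $\mathcal G_s$ contains those whose partial correlation graph has maximum degree at most $s$.
- $\mathcal B_q$ contains those that are diagonal outside one $q\times q$ principal submatrix of unknown location. These are the block-sparse matrices of the screening literature.

A *rule* is any possibly randomized set $\hat E$ of pairs computed from $\mathbb X$. Let $F$ be the number of non-edges in $\hat E$. The rule is *valid* on a class $\mathcal C$ if $P(F>k)\le\alpha$ for all $\mu$ and all $\Sigma\in\mathcal C$. This is strong control of the $k$-FWER, and $k=0$ gives the familywise error rate (FWER). The minimax probability of missing an edge of strength $\rho$ is
$$\beta_k(\mathcal C,\rho)=\inf_{\hat E\text{ valid on }\mathcal C}\ \ \sup_{\mu,\ \Sigma\in\mathcal C}\ \ \max_{i\neq j:\ |\rho^{ij}|\ge\rho}P\big(\{i,j\}\notin\hat E\big).$$
Reporting every pair with probability $\alpha$, and nothing otherwise, is valid. Hence $\beta_k\le1-\alpha$, and this value is attained without looking at the data.

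In asymptotic statements $n,s,q$ and $\alpha\in(0,1)$ are fixed and $p\to\infty$, while $\rho\in(0,1)$ and $k$ may depend on $p$.

### 3.2 Theoretical results

**Result 1.** The first theorem bounds both errors of BSR for all $n$ and $p$. It restricts only one row of $\Omega$.

**Theorem 1.** *Let $s\ge1$, $m=n-1-s\ge1$, $p\ge s+2$ and $0<\theta\le1/2$. For any positive definite $\Sigma$ and any $i$ with $|\partial i|\le s$,*
$$\sum_{j\notin\partial i\cup\{i\}}P(R_{ij}\le\theta)\le\binom{p-1}{s-1}\Big(\frac32\Big)^s(3\theta)^m.\tag{4}$$
*If moreover $|\rho^{ij}|\ge\rho$, then*
$$P(R_{ij}>\theta)\le\binom{p-2}{s}\frac{\Gamma(\frac{n-1+m}2)}{\Gamma(\frac{n-1}2)\Gamma(1+\frac m2)}\Big(\frac{1-\rho^2}{\rho^2\theta^2}\Big)^{m/2}.\tag{5}$$

*Remark 1.* A union bound over all fitted models would put $p^s$ in (4). The order $p^{s-1}$ comes from a packing argument, and this saving is needed to reach the boundary.

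**Result 2.** Our main theorem locates the boundary for each maximum degree.

**Theorem 2.** *Let $k=o(p)$. Put $\nu_1=2$, $\nu_2=3$, $\nu_s=2s$ for $s\ge3$, and*
$$\Lambda=\frac{p^{\nu_s}(1-\rho^2)^{(n-1-s)_+/2}}{k+1}.$$

*(a) $\beta_k(\mathcal G_s,\rho)=O(\Lambda)$. For $n\ge s+2$ this bound is achieved by BSR if $s\ne2$ and by rule (2) if $s=2$, with thresholds that do not depend on $\rho$.*

*(b) If $\Lambda\to\infty$, then $\beta_k(\mathcal G_s,\rho)\to1-\alpha$. In particular, this holds for every sequence $\rho<1$ when $n\le s+1$.*

*(c) If $s\ge3$, then $\beta_k(\mathcal G_s,\rho)\asymp\min(1,\Lambda)$.*

**Corollary 1.** *Let $s\ge3$ and $1-\rho^2=p^{-a}$ with $a>0$. Then $\beta_0(\mathcal G_s,\rho)\to0$ if and only if $n>s+1+4s/a$.*

*Remark 2.* If validity is required only for diagonal $\Sigma$, the boundary has exponent $s+1$ in place of $\nu_s$ (Appendix A.7). The two exponents agree exactly when $s\le2$.

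*Remark 3.* The exponent $2s$ reflects two coincidences. Two non-adjacent features can nearly agree because they share $s$ parents, and these parents can hide among $p^s$ sets that fit equally well. Among order $p$ such pairs, the small difference within some pair is then well explained by one of $p^{s-1}$ unrelated sets. That pair looks like a very strong edge. The construction fits inside $\mathcal G_s$ only when $s\ge3$.

**Result 3.** The block-sparse class has its own boundary.

**Theorem 3.** *Let $q\ge2$ and $n\ge q+1$, and put*
$$\lambda=\max\Big\{\frac q{n-q},\ \ \frac{q-2}{n-q}+\frac{q-2}{n-q+1}\Big\}.$$
*If $p^{2\lambda}(1-\rho^2)\to0$, then $\beta_0(\mathcal B_q,\rho)\to0$, and rule (3) achieves this. If $p^{2\lambda}(1-\rho^2)\to\infty$, then $\beta_0(\mathcal B_q,\rho)\to1-\alpha$. If instead $n\le q$, then $\beta_0(\mathcal B_q,\rho)\to1-\alpha$ for every sequence $\rho<1$.*

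*Remark 4.* The Poisson limits for PARSEC allow the block to grow with $p$. Since $\mathcal B_q$ increases with $q$, no rule that is valid on such a class has nontrivial worst-case power.

*Remark 5.* Under a vector-elliptical law, $\mathbb W$ is distributed as a positive random scalar times its Gaussian counterpart. Rules (1)–(3) are unaffected by this scalar. All three theorems therefore hold over the vector-elliptical family as well.

### 3.3 Statistical inference with BSR

**$k$-FWER:** For $k<p$, choose $\theta$ so that
$$p\binom{p-1}{s-1}(3/2)^s(3\theta)^{n-1-s}=\alpha(k+1).\tag{6}$$
Then $\theta<1/3$. By (4) and Markov's inequality, BSR is valid on $\mathcal G_s$ without any asymptotic approximation. The factor $3^{n-1-s}$ does not affect the boundary, but it makes the calibration conservative when $n$ is large.

**FDR:** FWER control implies control of the false discovery rate (FDR), and the two rates coincide when $\Sigma$ is diagonal. By Remark 2, the FDR boundary for $s\le2$ is that of Theorem 2 with $k=0$. For $s\ge3$ our results place its exponent between $s+1$ and $2s$ but do not determine it.

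## 4 Computational properties

If $T^*$ attains the numerator of (1), then $R_{ij}=1$ for all $j\notin T^*$. Each row therefore needs at most $s+1$ best subset searches. For fixed $n$ and $s$, exhaustive search takes $O(p^{s+1})$ operations in total, and the rows can be processed in parallel. For $s\ge2$ this exceeds the $O(p^2)$ cost of PARSEC. The lower bounds apply to all rules, whatever their cost.

## 5 Conclusion

Partial correlations can be screened with strong error control at a fixed sample size, provided that $n\ge s+2$. Theorems 2 and 3 determine how strong the edges must be. The familiar quantity $p^2(1-\rho^2)^{(n-2)/2}$ is the boundary for degree one, and every larger degree requires stronger edges. The FDR boundary for $s\ge3$ and the computational cost of attaining these boundaries remain open.

## Appendix A. Proofs

### A.1 Additional notation

Put $d=n-1$ and $\epsilon=1-\rho^2$. A *standard vector* has law $N(0,I_d)$, and $\phi_\sigma$ is the $N(0,\sigma^2I_d)$ density. Constants $C$ depend only on quantities held fixed. We abbreviate $D_i(\{j\})$ to $D_i(j)$.

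The residual $e_i=W_i-E(W_i\mid W_l,\ l\ne i)$ has law $N(0,\sigma_i^2I_d)$, where $\sigma_i^2=1/\omega_{ii}$. It is independent of the columns other than $W_i$. The conditional mean is a linear combination of the neighboring columns, so
$$D_i(T)\le|e_i|\quad\text{whenever }T\supset\partial i.\tag{A.1}$$

### A.2 Proof of Proposition 1

Outside the block, the U-scores are independent and uniform on the sphere. Hence $(d/p)\sum_{l\ne1}U_lU_l^\top=I+O_P(p^{-1/2})$, as in Neo et al. (2025). The angle between $\tilde U_2^{-1}$ and $U_2$ is therefore $O_P(p^{-1/2})$. The screening angle $\arccos\varrho_p\asymp p^{-2/(n-2)}$ tends to zero, and it is of larger order than $p^{-1/2}$ because $n\ge7$.

In the following examples, the variables on the right are independent $N(0,1)$. For part 1, take $X_1=X_3+Z_1/p$ and $X_2=X_3+Z_2/p$. Then $\rho^{12}=0$, while the angle between $U_1$ and $U_2$ is $O_P(1/p)$. For part 2, take $X_1=X_2+X_3+\tau_pZ$ with $\tau_p\to0$. Then $(\rho^{12})^2=1/(1+\tau_p^2)$, while $|U_1^\top U_2|$ converges in law to a variable that is almost surely less than one. ∎

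### A.3 Proof of Theorem 1

The bound in the first lemma does not depend on the number of subspaces.

**Lemma 1.** *Let $Y\sim N(y_0,\sigma^2I_d)$ and $c\ge0$. Let $L_1,\dots,L_K$ be subspaces of codimension $m\ge1$, and put*
$$g(y)=(|y-y_0|^2+c^2)^{1/2},\qquad h_j(y)=\min\Big\{g(y),\ \min_{l\ne j}\operatorname{dist}(y,L_l)\Big\}.$$
*For $0<\theta\le1/2$,*
$$\sum_jP\{\operatorname{dist}(Y,L_j)\le\theta h_j(Y)\}\le(3/2)^d(2\theta)^m e^{c^2/(2\sigma^2)}.$$

*Proof.* Let $E_j=\{y:0<\operatorname{dist}(y,L_j)\le\theta h_j(y)\}$. Let $\Phi_j$ be the linear map that fixes $L_j$ and multiplies $L_j^\perp$ by $1/(2\theta)$. For $y\in E_j$ and $y'=\Phi_j y$,
$$|y'-y|\le(\tfrac12-\theta)h_j(y),\qquad \operatorname{dist}(y',L_j)\le\tfrac12h_j(y).$$
The first inequality gives $\operatorname{dist}(y',L_l)\ge(\frac12+\theta)h_j(y)$ for $l\ne j$. Thus $L_j$ is the unique nearest subspace to $y'$, and the sets $\Phi_jE_j$ are disjoint.

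The same inequality gives $|y'-y_0|\le\frac32g(y)$, and hence
$$\phi_\sigma(y-y_0)\le(3/2)^de^{c^2/(2\sigma^2)}\,\phi_{3\sigma/2}(y'-y_0).$$
Integrate over $E_j$, use $dy=(2\theta)^mdy'$, and sum over the disjoint images. ∎

**Lemma 2.** *Suppose $|\rho^{ij}|\ge\rho$, the set $N$ avoids $i$ and $j$, and $u=d-|N|\ge1$. For $\theta>0$,*
$$P\{\theta D_i(N)<|e_i|\}\le\frac{\Gamma(\frac{d+u}2)}{\Gamma(\frac d2)\Gamma(1+\frac u2)}\Big(\frac{\epsilon}{\rho^2\theta^2}\Big)^{u/2}.$$

*Proof.* Write $W_i=E(W_i\mid W_l,\ l\ne i,j)+e'+e_i$. Here $e'$, $e_i$ and $(W_l)_{l\ne i,j}$ are independent. The vector $e'$ is spherical Gaussian with coordinate variance
$$\sigma_i^2\frac{(\rho^{ij})^2}{1-(\rho^{ij})^2}\ge\frac{\sigma_i^2\rho^2}{\epsilon}.$$
Condition on $e_i$ and $(W_l)_{l\ne i,j}$. The event confines a $u$-dimensional projection of $e'$ to a ball of radius $|e_i|/\theta$. Its conditional probability is therefore at most
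$$\Big(\frac{2\pi\sigma_i^2\rho^2}{\epsilon}\Big)^{-u/2}\frac{\pi^{u/2}}{\Gamma(1+u/2)}\Big(\frac{|e_i|}\theta\Big)^u.$$
Finally, $E|e_i|^u=(2\sigma_i^2)^{u/2}\Gamma(\frac{d+u}2)/\Gamma(\frac d2)$. ∎

To prove (4), let $j$ be a non-neighbor with $R_{ij}\le\theta$. The numerator of (1) must be attained at a set $T\cup\{j\}$ with $|T|=s-1$. The denominator is at most $D_i(T\cup\{l\})$ for every $l\notin T\cup\{i,j\}$. It is also at most $|e_i|$, by (A.1), since $\partial i$ can be enlarged to a set of size $s$ avoiding $i$ and $j$.

Now fix $T$ and condition on all columns except $W_i$. Apply Lemma 1 with $c=0$ to the spans of the columns in $T\cup\{l\}$, for $l\notin T\cup\{i\}$. These almost surely have codimension $m$. Summing over $T$ gives (4).

To prove (5), note that the numerator of (1) is at most $|e_i|$. So $R_{ij}>\theta$ implies $\theta D_i(N)<|e_i|$ for some $N$ of size $s$ avoiding $i$ and $j$. Lemma 2 and a union bound finish the proof. ∎

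### A.4 Proof of Theorem 2(a)

We may assume $\Lambda\le1$. For large $p$ this forces $m=d-s\ge1$ and $\rho\ge1/2$. For $s\ne2$, substitute (6) into (5).

For $s=2$, we show that the degree-one ratio test remains valid on paths and cycles.

**Lemma 3.** *Let $d\ge2$, $p\ge3$ and $\Sigma\in\mathcal G_2$. There are $C,\theta_0>0$, depending only on $d$, with the following property. For every $i$ and $0<\theta\le\theta_0$, the expected number of non-neighbors $j$ satisfying*
$$D_i(j)\le\theta\min_{l\ne i,j}D_i(l)\tag{A.2}$$
*is at most $C\theta^{d-1}$.*

*Proof.* The columns outside the connected component of $i$ are independent of $W_i$, and $D_i(l)\le|W_i|$ for all $l$. Lemma 1, applied to the lines they span with $y_0=0$ and $c=0$, handles these $j$.

For $j$ inside the component, we construct $\xi\ge0$, a function of the columns other than $W_i$, such that for $\theta\le1/2$,
$$\text{(A.2) implies }D_i(j)\le4\theta(|e_i|+\xi),\qquad\text{and}\qquad Ee^{\delta^2\xi^2/\sigma_i^2}\le2.\tag{A.3}$$
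Here $\delta\in(0,1]$ depends only on $d$. The result then follows from Lemma 1, applied conditionally on the other columns, with $c=\delta\xi$ and with $8\theta/\delta$ in place of $\theta$.

If $|\partial i|\le1$, take $\xi=0$. Otherwise let $\partial i=\{a,b\}$, and rescale these two features so that
$$W_i=W_a+W_b+e_i.$$
Let $K$ be the precision matrix of $(X_a,X_b)$. The $(a,b)$ entry of the precision matrix of $(X_i,X_a,X_b)$ is then $\tilde\omega=K_{ab}+\sigma_i^{-2}$.

*Case 1: $|K_{ab}|\ge1/(2\sigma_i^2)$.* By positive definiteness, a diagonal entry of $K$, say $K_{aa}$, is at least $1/(2\sigma_i^2)$. Take $\xi=|W_a-E(W_a\mid W_b)|$. Then $D_i(b)\le|e_i|+\xi$, and $\xi^2/\sigma_i^2$ is stochastically at most $2\chi^2_d$. This gives (A.3).

*Case 2: $|K_{ab}|<1/(2\sigma_i^2)$.* Now $\tilde\omega>1/(2\sigma_i^2)$. So $i$ does not separate $a$ from $b$, and its component is a cycle. A triangle contains no non-neighbor of $i$. In a longer cycle, label the non-neighbors $1,\dots,L$ in order from $a$ to $b$.

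Let $G$ be their covariance matrix given $(X_a,X_b)$. It is the inverse of the corresponding tridiagonal block of $\Omega$. We have
$$W_j=A_jW_a+B_jW_b+\zeta_j,\qquad A_j=-G_{1j}\omega_{1a},\qquad B_j=-G_{jL}\omega_{Lb},$$
where each coordinate of $(\zeta_j)_j$ has covariance $G$. The Schur complement formula gives $\tilde\omega=-\omega_{1a}G_{1L}\omega_{Lb}$. Correlations multiply along a Gaussian Markov chain, so $G_{lj}G_{1L}=G_{1j}G_{lL}$ for $l\le j$. Consequently,
$$G_{lj}=-A_jB_l/\tilde\omega\qquad(l\le j).$$

In particular $A_jB_j<0$. Dividing feature $j$ by $A_j-B_j$, we may assume $A_j=1-u_j$ and $B_j=-u_j$ with $0<u_j<1$. Then $G_{lj}=u_l(1-u_j)/\tilde\omega$ for $l\le j$, and the Cauchy–Schwarz inequality forces $u_l\le u_j$. Thus $(\sqrt{\tilde\omega}\,\zeta_j)_j$ is distributed as a $d$-dimensional Brownian bridge at the times $u_j$.

Take $\xi=\max_j|\zeta_j|$. The maximum of a Brownian bridge has Gaussian tails, so the moment bound in (A.3) holds uniformly in $L$.

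It remains to prove the implication in (A.3). Write $W_i=\ell W_j+v$ with $|v|=D_i(j)$, and put $u=u_j$. Substitution gives
$$(1+\ell u)W_i=\ell W_a+\ell(\zeta_j+ue_i)+v,$$
$$(1-\ell(1-u))W_i=-\ell W_b+\ell(\zeta_j-(1-u)e_i)+v.$$
The two coefficients on the left differ by $\ell$, and a convex combination of them equals one. So one of them has modulus at least $\max(1,|\ell|/2)$. Dividing by it yields
$$\min\{D_i(a),D_i(b)\}\le2(|e_i|+\xi)+D_i(j).$$
Under (A.2) with $\theta\le1/2$, the left side is therefore at most $4(|e_i|+\xi)$. Applying (A.2) once more gives (A.3). ∎

Now consider rule (2). Given $W_t$, the projections of the other columns onto $W_t^\perp$ form a Gaussian sample of size $d-1$. Its precision matrix is $\Omega$ with row and column $t$ deleted. Applying Lemma 3 to this sample and summing over $(i,t)$ gives $EF\le Cp^2\theta^m$. The rule is thus valid with $\theta^m=\alpha(k+1)/(Cp^2)$.

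For an edge $\{i,j\}$ of strength at least $\rho$, choose $t$ with $\partial i\subset\{j,t\}$. By (A.1), a miss implies $\theta D_i(\{l,t\})<|e_i|$ for some $l\notin\{i,j,t\}$. By Lemma 2, this has probability $O(p\epsilon^{m/2}\theta^{-m})=O(\Lambda)$. ∎

### A.5 Planted linear relations

Fix $r\ge1$ and $b\ge0$ with $u=d-r-b\ge0$, and a compact box $\mathcal Q\subset(0,\infty)^{r+b}$ of positive volume. Take the following independent objects:

- $r$ *pools* of $M$ standard vectors each, $B_{l,a}$ for $l\le r$ and $a\le M$;
- *known vectors* $S_1,\dots,S_b$, each a standard vector times an independent scalar lying in a fixed compact subset of $(0,\infty)$;
- uniform indices $a_1,\dots,a_r\le M$, a uniform $\gamma\in\mathcal Q$, and a standard vector $Z$.

The *planted vector* with noise level $0<\tau\le1$ is
$$Y=\sum_{l\le r}\gamma_lB_{l,a_l}+\sum_{l\le b}\gamma_{r+l}S_l+\tau Z.\tag{A.4}$$
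Let $f$ be its density given the pools and the known vectors. Let $\bar f$ be its density given the known vectors alone. Put $\kappa=M^r\tau^u$.

Part (ii) below is a soft covering statement, and its truncation argument is standard in that subject (Wyner, 1975; Cuff, 2013).

**Lemma 4.** *(i) The variables $f(Y)$, $f(Y)/\phi_1(Y)$ and $f(Y)/\bar f(Y)$ are $O_P(1+1/\kappa)$, uniformly in $M$, $\tau$ and the laws of the scalars.*

*(ii) If $\kappa\to\infty$, then $E\int|f-\bar f|\to0$.*

*Proof.* (i) Write $f=M^{-r}\sum_{a'}f_{a'}$, where $f_{a'}$ is the conditional density when the index vector is $a'$. Condition on the true index vector $a$. Let $J$ be the $d\times(r+b)$ matrix of selected and known vectors. Extending the integral over $\gamma$ to all of $\mathbb R^{r+b}$ gives
$$f_a(Y)\le|\mathcal Q|^{-1}\det(J^\top J)^{-1/2}(2\pi\tau^2)^{-u/2}=O_P(\tau^{-u}).$$
If $a'\ne a$, then $f_{a'}$ involves a pool vector that is independent of $Y$ and of all the other vectors. Integrating it out gives a mixture of Gaussian densities with variances bounded below. Hence $Ef_{a'}(Y)\le C$, and Markov's inequality gives $f(Y)=O_P(1+1/\kappa)$. This bound also holds when $r=0$.

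Since $Y$ is tight, $1/\phi_1(Y)=O_P(1)$. Also $P\{\bar f(Y)<\delta,\ |Y|\le K\}\le C\delta K^d$, so $1/\bar f(Y)=O_P(1)$.

(ii) Since $\kappa\le M^r$, we have $M\to\infty$. Write $f=M^{-1}\sum_{a\le M}f^{(a)}$, where $f^{(a)}$ is the conditional density when $a_1=a$. Treating $B_{1,a_1}$ as a known vector in (i) gives
$$f^{(a_1)}(Y)=O_P(1+M/\kappa)=o_P(M).$$
Choose $t=o(M)$ with $P\{f^{(a_1)}(Y)>t\}\to0$.

Given the other pools and the known vectors, the values $f^{(a)}(y)$ are i.i.d. Call their mean $f^\circ(y)$. Split each value according to whether it exceeds $t$. The truncated part has conditional variance at most $tf^\circ(y)$, so
$$E\int|f-f^\circ|\le2P\{f^{(a_1)}(Y)>t\}+\sqrt{t/M}\int\sqrt{Ef^\circ(y)}\,dy.$$
The function $Ef^\circ=E\bar f$ is the marginal density of $Y$. It is a Gaussian scale mixture with scales in a fixed compact subset of $(0,\infty)$. The last integral is therefore bounded, and the right side tends to zero.

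Finally, $f^\circ$ is an average over $(a_2,\dots,a_r)$ of densities bounded by $C$. Given the known vectors, each has mean $\bar f$, and two of them are independent unless they share a pool vector. The conditional variance of $f^\circ(y)$ is thus at most $Cr\bar f(y)/M$. This gives $E\int|f^\circ-\bar f|=O(M^{-1/2})$. ∎

For the next lemma, suppose that under $P_0$ the data consist of independent standard vectors $Y_1,\dots,Y_M$ and an independent collection $\mathcal F$. For each $g\le M$, suppose that $\mathcal F$ contains pools and known vectors as above. Let $P_g$ be the law obtained by replacing $Y_g$ with the corresponding planted vector.

**Lemma 5.** *For every $\eta>0$ there is $K$ with the following property. Suppose $M\min(1,\kappa)\ge K(k+1)$. If the possibly randomized statistics $\psi_g\in\{0,1\}$ satisfy $P_0(\sum_g\psi_g>k)\le\alpha'$, then $P_g(\psi_g=1)\le\alpha'+\eta$ for some $g$.*

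*Proof.* Let $L_g=dP_g/dP_0$ and $t=M/((k+1)\sqrt K)$. Then $1+1/\kappa\le2t/\sqrt K$. By Lemma 4(i), $P_g(L_g>t)\le\eta/2$ for large $K$.

Under $P_0$ and given $\mathcal F$, the $L_g$ are independent with mean one. So $\bar L=M^{-1}\sum_gL_g1\{L_g\le t\}$ has conditional mean at most one and conditional variance at most $t/M$. Separating the cases $\sum_g\psi_g\le k$ and $\sum_g\psi_g>k$ gives
$$\frac1M\sum_gP_g(\psi_g=1)\le\frac\eta2+\frac{kt}M+E_0\Big[\bar L\,1\Big\{\sum_g\psi_g>k\Big\}\Big]\le\frac\eta2+K^{-1/2}+\alpha'+K^{-1/4}.$$
Take $K$ large. ∎

### A.6 Proof of Theorem 2(b) and (c)

We describe priors on $\Sigma$ through the columns of $\mathbb W$. Columns not mentioned are independent standard vectors.

The sample mean can be ignored. For each $p$, the matrices in any one comparison below form a bounded set. Given $\Sigma$, draw $\mu\sim N(0,K_0I-\Sigma/n)$ with $K_0$ large. The sample mean is then $N(0,K_0I)$ and independent of $(\Sigma,\mathbb W)$, so it acts only as external randomization.

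**Step 1: the diagonal null.** Let $1\le r\le d$. In Appendix A.5 take
$$b=0,\qquad \mathcal Q=[1,2]^r,\qquad \tau=\sqrt\epsilon,\qquad M=\lfloor p/(r+1)\rfloor.$$
Under $P_0$ we have $\Sigma=I$. Each $P_g$ is a mixture over $\mathcal B_{r+1}\subset\mathcal G_r$. In it, the pair $(Y_g,B_{1,a_1})$ has squared partial correlation $\gamma_1^2/(\gamma_1^2+\tau^2)\ge\rho^2$.

Let $\psi_g$ indicate that the rule joins $Y_g$ to some member of the first pool. Under $P_0$ we have $\sum_g\psi_g\le F$. By Lemma 5, a rule valid at $\Sigma=I$ has worst-case power at most $\alpha+o(1)$ whenever
$$p^{r+1}\epsilon^{(d-r)/2}/(k+1)\to\infty.\tag{A.5}$$
Taking $r=\min(s,d)$ proves (b) when $s\le2$ or $n\le s+1$. It also proves (c) when $n\le s+1$. From now on, $s\ge3$ and $m=d-s\ge1$.

**Step 2: non-edges with hidden parents.** Linking two features to a common random set is also the basis of the lower bound of Ren et al. (2015). Here we use order $p$ such pairs and plant relations at two scales.

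Put $M=\lfloor p/(5s+1)\rfloor$. Take $s$ pools $A_{l,\cdot}$ of size $2M$ and $s-1$ pools $B_{l,\cdot}$ of size $M$. Choose independent uniform injections $\pi_l:\{1,\dots,M\}\to\{1,\dots,2M\}$ and independent uniform weights $w_g\in[1,2]^s$. For $0<\sigma\le1/4$ and $g\le M$, define
$$S_g=\sum_{l\le s}w_{gl}A_{l,\pi_l(g)}+\sigma Z_g,\qquad W_g^\pm=S_g\pm\sigma Y_g,$$
where the $Z_g$ are independent standard vectors. The observed columns are the pools and the $W_g^\pm$. Observing $W_g^\pm$ is equivalent to observing $(S_g,Y_g)$. A further $2sM$ columns are reserved for Step 3. Consider three laws.

- Under $P_0$, the $Y_g$ are independent standard vectors.
- Under $P_g$, the vector $Y_g$ is instead planted as in (A.4), with the pools $B$, the known vector $S_g$, the box $[1,2]^s$ and noise level $\tau$.
- The law $Q_g$ is the same as $P_g$, except that $S_g=\sqrt v\,Z_g$ with $v=|w_g|^2+\sigma^2$.

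Given the weights and indices, each law is Gaussian. Under $P_0$, the vectors $Z_g+Y_g$ and $Z_g-Y_g$ are independent. Hence every pair $W_g^\pm$ is a non-edge.

Under $Q_g$, the pair $W_g^\pm$ and its $s-1$ selected $B$ columns form a component with $s+1$ vertices. Let $\gamma_s$ be the coefficient of $S_g$ in $Y_g$. The $2\times2$ block of $\Omega$ for this pair is the matrix of the quadratic form
$$\frac{x^2}v+\frac{(y-\gamma_sx)^2}{\tau^2},\qquad x=\frac{x_++x_-}2,\quad y=\frac{x_+-x_-}{2\sigma},$$
in the variables $(x_+,x_-)$. Its determinant is $(4v\sigma^2\tau^2)^{-1}$, and its diagonal entries are at least $(1\mp\sigma\gamma_s)^2/(4\sigma^2\tau^2)$. Since $v\ge1$ and $\sigma\gamma_s\le1/2$, the partial correlation $\rho^{+-}$ of the pair satisfies
$$1-(\rho^{+-})^2\le\frac{4\sigma^2\tau^2}{v(1-\sigma^2\gamma_s^2)^2}\le9\sigma^2\tau^2.\tag{A.6}$$

**Step 3: reducing the degree.** Under $P_0$ and $Q_g$, each selected $A$ feature has degree $s+1$, while all other degrees are at most $s$. We repair this by splitting vertices. The use of a heavy edge to imitate a contraction is familiar from Colin de Verdière (1990).

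A pair with $A$ parents has precision form
$$\sum_la_l^2+\frac{(x_+-w^\top a)^2+(x_--w^\top a)^2}{2\sigma^2}.$$
Give every $A$ feature $a_l$, selected or not, a twin $a_l'$, and add $(a_l'-a_l)^2/h^2$ to the form. For each set of selected parents, also add
$$\sigma^{-2}\sum_{l\ne l'}w_lw_{l'}(a_l'a_{l'}'-a_la_{l'}).\tag{A.7}$$
This moves the edges among the parents to their twins. A parent now has three neighbors: $x_+$, $x_-$ and its twin. Its twin has $s$ neighbors. Since $s\ge3$, all degrees are at most $s$. The non-edges of Step 2 and the bound (A.6) are unaffected.

Change variables to $z_l=(a_l'-a_l)/h$. This map does not depend on the hidden weights or indices. For fixed $p,\sigma,\tau$, the coefficients of (A.7) in the new variables tend to zero as $h\to0$, uniformly in the weights and indices. So the modified form is positive definite for small $h$, and its covariance matrix belongs to $\mathcal G_s$. In the new variables, the modified law converges in total variation to the original law with independent standard vectors appended.

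Take any rule valid on $\mathcal G_s$. Apply it to the data of Step 2 after creating each twin by adding $h$ times a fresh standard vector. Let $\psi_g$ indicate that the pair $W_g^\pm$ is reported. With $o_h(1)\to0$ as $h\to0$, we obtain
$$P_0\Big(\sum_g\psi_g>k\Big)\le\alpha+o_h(1).$$
If $9\sigma^2\tau^2\le\epsilon$, the worst-case miss probability of the rule is at least $Q_g(\psi_g=0)-o_h(1)$ for every $g$.

**Step 4: comparing the laws.** Fix $\eta>0$. Take $K$ from Lemma 5 with $r=s-1$ and $b=1$, and set
$$\tau^m=K(k+1)/M^s,\qquad \sigma=\min\{1/4,\ \sqrt\epsilon/(3\tau)\}.$$
Since $k=o(p)$, for large $p$ we have $\tau\le1$ and the hypothesis of Lemma 5 holds. So for all small $h$, some $g$ satisfies
$$P_g(\psi_g=0)\ge1-\alpha-2\eta.\tag{A.8}$$

To compare $P_g$ with $Q_g$, reveal the weights and parents of all the other pairs. These have the same law under both. Under $P_g$, the vector $S_g$ is then planted in the $M+1$ unused members of each $A$ pool, with $r=s$, $b=0$ and noise level $\sigma$. Under $Q_g$, it has the same marginal law but is independent of the pools. The remaining data have the same conditional law in both cases.

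The likelihood ratio is therefore $f(S_g)/\bar f(S_g)$, as in Lemma 4, with parameter
$$\kappa'=(M+1)^s\sigma^m\asymp\min(p^s,\Lambda).$$

If $\Lambda\to\infty$, then Lemma 4(ii) and (A.8) give $Q_g(\psi_g=0)\ge1-\alpha-2\eta-o(1)$, where the $o(1)$ term does not depend on $h$ or the rule. Letting $h\to0$, then $p\to\infty$, then $\eta\to0$ proves (b).

For (c), take $\eta=(1-\alpha)/4$. By Lemma 4(i), the likelihood ratio is at most $C(1+1/\kappa')$ outside an event of $P_g$-probability at most $\eta$. Hence (A.8) gives
$$Q_g(\psi_g=0)\ge\frac{\eta}{C(1+1/\kappa')}\asymp\min(1,\Lambda).$$
Letting $h\to0$ and using (a) proves (c). Corollary 1 is immediate from (c). ∎

### A.7 Proof of Theorem 3

For $n\le q$, use (A.5) with $r=d$. Otherwise put $m=n-q\ge1$ and $r=q-2$.

**Upper bound.** Suppose first that $i$ or $j$ lies outside the block. That column is spherical and independent of all the others. The ratio $D_i(T\cup\{j\})/D_i(T)$ is then the sine of the angle between two independent directions in $\mathbb R^{m+1}$, one of them uniform. It is at most $\theta_1$ with probability $O(\theta_1^m)$.

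Suppose instead that $\{i,j\}$ is a non-edge inside the block. Taking $N$ to be the rest of the block, (A.1) shows that (3) implies $D_i(T\cup\{j\})\le\theta_2|e_i|$. By Lemma 1 with a single subspace, this has probability $O(\theta_2^m)$. There are $O(1)$ such pairs. Summing over pairs and over $T$,
$$EF\le C(p^q\theta_1^m+p^r\theta_2^m).$$
The rule is therefore valid with $\theta_1=cp^{-q/m}$ and $\theta_2=cp^{-r/m}$ for a small constant $c$.

For an edge of strength at least $\rho\ge1/2$, take $T$ to be the rest of the block. By (A.1) and Lemma 2, the miss probability is at most
$$C(\sqrt\epsilon/\theta_1)^{m+1}+Cp^r(\sqrt\epsilon/\theta_2)^{m+1}.$$
This tends to zero when $p^{2\lambda}\epsilon\to0$.

**Lower bound.** If $\lambda=q/m$, use (A.5) with $q-1$ pools. Otherwise $r\ge1$ and $\lambda=r/m+r/(m+1)$. Put $M=\lfloor(p-2)/(2r)\rfloor$. Since $p^{2\lambda}\epsilon\to\infty$, we can choose $\sigma,\tau\to0$ with
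$$9\sigma^2\tau^2\le\epsilon,\qquad M^r\sigma^{m+1}\to\infty,\qquad M^r\tau^m\to\infty.$$
Use a single pair $W^\pm=S\pm\sigma Y$, with $r$ pools $A$ and $r$ pools $B$, all of size $M$. Fix a small $\delta>0$.

- Under $P$, the vector $S$ is planted in $A$ with box $[1,2]^r$ and noise level $\sigma$, and $Y$ is an independent standard vector.
- Under $Q$, the vector $S$ has the same marginal law but is independent of the pools. The vector $Y$ is planted in $B$ with known vector $S$, noise level $\tau$, and box $[r^{-1/2},(1+\delta)r^{-1/2}]^r\times[\delta,2\delta]$.

Both laws are mixtures over $\mathcal B_q$. The pair is a non-edge under $P$. By the calculation in (A.6), it has strength at least $\rho$ under $Q$.

Let $P^*$ be the law under which $S$, $Y$ and the pools are independent and $Y$ is standard. By Lemma 4(ii), $P$ is within $o(1)$ of $P^*$ in total variation. By the same lemma, $Q$ is within $o(1)$ of the law in which
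$$Y=\gamma_{r+1}S+\Big(\sum_{l\le r}\gamma_l^2+\tau^2\Big)^{1/2}Z,$$
independently of the pools. That law is within $O(\delta+\tau^2)$ of $P^*$. A valid rule thus reports the pair with $Q$-probability at most $\alpha+O(\delta)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

**Proof of Remark 2.** Let $m=d-s\ge1$. Necessity is (A.5) with $r=s$. For sufficiency, use rule (3) with $q=s+1$, keeping only the condition involving $\theta_1$. For diagonal $\Sigma$, the calculation above gives $EF\le Cp^{s+1}\theta_1^m$, so we may take $\theta_1^m\asymp(k+1)/p^{s+1}$. For an edge in $\mathcal G_s$, choose $T\supset\partial i\setminus\{j\}$. Lemma 2 then bounds the miss probability by $C\{\sqrt\epsilon/(\rho\theta_1)\}^{m+1}$, which tends to zero when $p^{s+1}\epsilon^{m/2}/(k+1)\to0$. ∎
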